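\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\gap}{gap}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Le}{L^{\mathrm e}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\algnewcommand{\Parameters}[1]{\item[\textbf{Parameters:}]{#1}}
\algnewcommand{\Init}[1]{\item[\textbf{Initialize:}]{#1}}

\title{Online Learning With Few Looks at Evolving Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online learning with evolving observations, the feedback on every past round
may be rewritten in every round, and the agent is shown all $\Theta(T^2)$ values.
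We ask how many of them it needs to read. If inaccuracy is summed entry by entry,
to a total of $\Lambda$, then one look at each round, at a random age, gives the
minimax bandit regret $\Theta(\sqrt{KT}+\sqrt{\Lambda\ln K})$. An agent that never
sees a value change thus loses only a constant factor. If instead only the running
totals are accurate, then $T$ looks give regret $\widetilde\Theta(T^{3/4})$, even
with full information and exact totals, and $\sqrt T$ regret takes
$\widetilde\Theta(T^{3/2})$ looks. We find the minimax regret for every budget of
looks, up to universal constants in the first case and logarithmic factors in the
second.
\end{abstract}

\section{Introduction}
The value of a past decision is often known only through an estimate that keeps
being revised. An open position is priced again, or a purchase is moved from one
ad impression to another. Bar-On and Mansour \cite{BM} model this by letting an
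adversary rewrite the feedback on all earlier rounds at every step.

Their agent receives every rewrite for free. In practice a revised value has to
be fetched or recomputed, and nothing may announce which values have changed. It
is therefore natural to ask how much of the evolving feedback an agent needs to
read.

\paragraph{Evolving feedback with looks}
There are $K\ge2$ actions and $T\ge2$ rounds. As in \cite{BM}, an oblivious
adversary fixes true losses $\ell_t\in[0,1]^K$ and feedback losses
$\ell^{(t)}_\tau\in[0,1]^K$ for $\tau\le t\le T$. We call $t-\tau$ the \emph{age}
of $\ell_\tau^{(t)}$. The agent plays $a_t\in[K]$ and has regret
\[
R(T)=\max_{a\in[K]}\E\Big[\sum_{t=1}^T(\ell_{t,a_t}-\ell_{t,a})\Big].
\]
We change only how feedback is delivered. After playing $a_t$, the agent may make
any number of adaptively chosen \emph{looks}. A look at round $\tau\le t$ returns
$\ell_\tau^{(t)}$ in the full-information setting and $\ell^{(t)}_{\tau,a_\tau}$
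in the bandit setting. Nothing else is observed. An agent has \emph{budget}
$B\ge1$ if it makes at most $B$ looks in expectation on every instance.

Put $L_t=\sum_{\tau<t}\ell_\tau$ and $\Le_t=\sum_{\tau<t}\ell_\tau^{(t-1)}$. The
two measures of inaccuracy are
\[
D=\sum_{t=1}^T\|\Le_t-L_t\|_\infty,
\qquad
\Lambda=\sum_{t=1}^T\sum_{\tau=1}^t\|\ell_\tau^{(t)}-\ell_\tau\|_\infty .
\]
Errors in different rounds can cancel in $D$ but not in $\Lambda$, and
$D\le\Lambda$. The definition of $\Lambda$ in \cite{BM} has
$\min\{1,\|\cdot\|_2\}$ in place of $\|\cdot\|_\infty$, and exceeds ours by a
factor between $1$ and $\sqrt K$. An instance has \emph{window} $d\in[T]$ if all
feedback of age at least $d$ equals the true loss. This implies $D\le dT$. The
choice $d=T$ is no restriction.

With unlimited looks, \cite{BM} obtain regret $O(\sqrt{(T+D)\ln K})$ with full
information. For bandits they obtain $\widetilde O(\sqrt{KT+\Lambda})$, with their
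larger $\Lambda$, when the window is $O((T/K)^{1/4})$. Longer windows cost an
additional term. Throughout, a tilde hides factors polylogarithmic in $K$ and $T$.

\subsection{Contributions and outline}
\paragraph{Full-information setting}
In Section~\ref{sec:full} we prove that the minimax regret in terms of $D$ is
\[
\widetilde\Theta\left(\sqrt{T+D}+\frac T{\sqrt B}
+\min\left\{\frac{\sqrt{dT}}{B^{1/4}},\ \frac{dT}B\right\}\right).
\]
For $d=T$ and $D=0$, the regret falls as $T/B^{1/4}$ until $B=T^{4/3}$, and then
as $T^2/B$ until $B=T^{3/2}$. In the first range it is best to sample the history.
In the second it is best to read all of it at a few adaptively chosen times.

\paragraph{Bandit setting}
In Section~\ref{sec:bandit} we prove that the minimax regret in terms of $\Lambda$
is, up to universal constants,
\[
\min\left\{T,\ T\sqrt{\frac K{\min\{B,T\}}}+\sqrt{\Lambda\ln K}\right\}.
\]
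The algorithm looks at each round at most once, on a schedule drawn before play
begins. With $B=T$ it improves on the unlimited-look bound of \cite{BM}: it uses
the smaller norm, has no $\ln T$ factor, and needs no bound on the window.

\paragraph{Applications}
Section~\ref{sec:apps} gives one-look guarantees for delayed, optimistic,
corrupted and composite feedback. In particular, the optimal rate for delayed
bandits is attained by checking each round at most once, without learning whether
its feedback had arrived.

The lemmas are proved in the appendices. We do not optimize constants.

\subsection{Additional related works}
With accurate feedback our model is label-efficient prediction \cite{CLS,AB}.
There a second look at a round is useless and the first loses nothing by being
immediate, so the timing of looks is not an issue.

For bandits with delays $d_t$, the optimal regret is of order
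$\sqrt{KT}+\sqrt{\ln K\sum_td_t}$ \cite{CGMM,TCS,ZS}. We use the regularizer of
Zimmert and Seldin \cite{ZS}. As in \cite{CGMM,TCS}, we rely on the action
probabilities being stable over a window.

The closest work on limited attention to past rounds is by Ryabchenko, Attias and
Roy \cite{RAR}, who cap the number of delayed rounds tracked at once. A tracked
round is watched continuously and delivers its true loss on arrival. A look, by
contrast, returns one value of unknown accuracy. Their random proxy delays are
related to our random ages, and our batching step follows their use of one random
representative per batch.

Drawing a random accuracy level and reweighting is familiar from multilevel Monte
Carlo \cite{RG}. Our snapshot algorithm builds on the fact that a perturbed leader
rarely changes \cite{KV}. Sampling from exponential weights given only samples of
the losses is the problem solved by the exponential Bernoulli race \cite{DHKN}. We
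use a Poisson estimator \cite{BPRF} for this step, clipped as in \cite{CCDR}, and
claim no novelty for that subroutine.

\section{Exponential Weights With Few Looks}\label{sec:full}
In this section the agent has full information and knows the window $d$. Write
\[
\sigma_a(L)=\frac{e^{-\eta L_a}}{\sum_{a'}e^{-\eta L_{a'}}}.
\]
The algorithm of \cite{BM} plays $\sigma(\Le_t)$, which takes up to $d$ looks per
round to compute. An agent only needs one sample from this distribution, and we
give two cheaper ways to approximate such a sample.

\paragraph{Snapshots}
Suppose each round is read once at age $d$. Then $\Le_s$ can be computed just
before round $s$ with at most $d$ further looks, which we call a \emph{snapshot}.
For $s\le1$ put $\Le_s=L_s=0$. Draw independent standard Gumbel variables
$\gamma_1,\dots,\gamma_K$ once. Let $\lead(L)$ be the action minimizing
$L_a-\gamma_a/\eta$, and let $\gap(L)$ be the difference between the two smallest
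of these numbers. Then $\lead(L)$ has law $\sigma(L)$. A leader with a large gap
stays the leader for a long time, so Algorithm~\ref{alg:snap} takes a new snapshot
only when an older one is inconclusive. The random shift $U$ prevents the
adversary from concentrating its errors at the snapshot times.

\begin{algorithm}[ht]
\caption{Snapshot Exponential Weights}\label{alg:snap}
\begin{algorithmic}[1]
\Parameters{$\eta\in(0,1]$; $J=\lceil\log_2(1/\eta)\rceil$.}
\Init{Draw $\gamma$ and, independently, a uniform $U\in\{0,\dots,2^J-1\}$. Let
$s_j(t)$ be the largest integer $s\le t$ with $s\equiv U\pmod{2^j}$.}
\For{$t=1$ \textbf{to} $T$}
  \For{$j=J,J-1,\dots,0$}
    \State If $s_j(t)=t$, take a snapshot, unless one was already taken for this round.
    \State If $j=0$ or $\gap(\Le_{s_j(t)})>3\cdot2^j$, play
           $\lead(\Le_{s_j(t)})$ and exit the inner loop.
  \EndFor
  \State If $t>d$, look at round $t-d$.
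\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Sampling}
On a smaller budget we keep one action for a block of $w$ rounds. For a block
starting at $s$, the part of $\Le_s$ that may still change is
$W=\sum_{\tau=s-d}^{s-1}\ell_\tau^{(s-1)}$. An \emph{estimate} of $W$ is $d$ times
the average of $n$ independent uniformly chosen terms of this sum. Rounds outside
$[T]$ have zero loss and zero feedback, and cost no looks. Substituting an
estimate into $\sigma$ would create a bias that the adversary can steer.
Algorithm~\ref{alg:sample} removes it by rejection sampling. Here
$\operatorname{clip}$ is the projection onto $[-1,1]$.

\begin{algorithm}[ht]
\caption{Sampled Exponential Weights}\label{alg:sample}
\begin{algorithmic}[1]
\Parameters{$\eta>0$; an integer $1\le w\le\min\{T,1/\eta\}$;
$n=\lceil2\eta^2d^2\ln(2KT^2)\rceil$.}
\Init{Draw a uniform $s_0\in\{2-w,\dots,1\}$. Put $s_i=s_0+iw$ and $\widehat F_0=0$.}
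\For{each $i\ge0$ with $s_i\le T$, just before round $s_i$}
  \State If $i\ge1$, look at a uniform $\tau\in[s_{i-1}-d,s_i-d)$ and set
         $\widehat F_i=\widehat F_{i-1}+w\ell_\tau$.
  \State Draw an estimate $\bar W^0$.
  \Repeat
    \State Draw $a\sim\sigma(\widehat F_i+\bar W^0)$, $M\sim\mathrm{Poisson}(2)$,
           and fresh estimates $\bar W^1,\dots,\bar W^M$.
    \State Accept $a$ with probability
           $\prod_{k=1}^M\frac12\big(1-\operatorname{clip}(\eta(\bar W^k_a-\bar W^0_a))\big)$.
  \Until{$a$ is accepted}
  \State Play $a$ in all rounds of $[s_i,s_{i+1})\cap[T]$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
The two algorithms have the following guarantees.

\begin{lemma}\label{lem:snap}
Algorithm~\ref{alg:snap} makes at most $T+6\eta dT(J+1)$ looks in expectation, and
\[
R(T)\le\frac{\ln K}\eta+\eta(T+14D).
\]
\end{lemma}

\begin{lemma}\label{lem:sample}
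Algorithm~\ref{alg:sample} makes at most $(1+16n)T/w$ looks in expectation, and
\[
R(T)\le\frac{\ln K}\eta+\eta(6wT+D)+1.
\]
\end{lemma}

A single construction shows that both are tight. The losses are constant on short
blocks, so an agent that knew the current totals could predict them. The adversary
keeps the totals exact, but in every round it spreads the recent loss at random
over the window. An agent must then either sample a very weak signal or read a
constant fraction of the window.

\begin{lemma}\label{lem:lower}
For every full-information agent with budget $B$, there is an instance with window
$d$ and $D=0$ on which
\[
R(T)=\Omega\left(\min\left\{\frac{\sqrt{dT}}{B^{1/4}},\ \frac{dT}B\right\}\right).
\]
\end{lemma}

The remaining terms come from the usual constructions for label-efficient and
delayed learning \cite{CLS,AB,CGMM}, which we restate for our model.

\begin{lemma}\label{lem:standard}
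Fix an agent with budget $B$ and let $B'=\min\{B,T\}$.
\begin{enumerate}
\item[(a)] On some instance with $\Lambda=0$, its regret is $\Omega(T/\sqrt{B'})$.
In the bandit setting this improves to $\Omega(T\min\{1,\sqrt{K/B'}\})$.
\item[(b)] For each $w\in[T]$, in either setting, its regret is
$\Omega(\min\{T,\sqrt{wT\ln K}\})$ on some instance with window $w$ and
$\Lambda\le wT$.
\end{enumerate}
\end{lemma}

Together these lemmas determine the trade-off between looks and regret.

\begin{theorem}\label{thm:full}
Let $d\in[T]$, $0\le\bar D\le dT$ and $B\ge1$, and put
\[
\Gamma=\sqrt{T+\bar D}+\frac T{\sqrt B}
+\min\left\{\frac{\sqrt{dT}}{B^{1/4}},\ \frac{dT}B\right\}.
\]
Over instances with window $d$ and $D\le\bar D$, the minimax regret of
full-information agents with budget $B$ is $\Omega(\Gamma)$ and
$O(\Gamma\ln K\ln T)$.
\end{theorem}
\begin{proof}
For the lower bound, use Lemmas~\ref{lem:lower} and~\ref{lem:standard}(a). When
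$\bar D\ge T$, also use Lemma~\ref{lem:standard}(b) with
$w=\lfloor\bar D/T\rfloor$.

For the upper bound, first run Algorithm~\ref{alg:sample} with
$1/\eta=\sqrt{T+\bar D}+T/\sqrt B+\sqrt{dT}/B^{1/4}$ and
$w=\lceil(1+16n)T/B\rceil$. It has budget $B$, and the bound of
Lemma~\ref{lem:sample} is
\[
O\left(\frac{\ln K}\eta+\eta\Big(T+\bar D+\frac{T^2}B\Big)
+\frac{\eta^3d^2T^2\ln(KT)}B\right)=O\left(\frac{\ln(KT)}\eta\right).
\]
If $w>\min\{T,1/\eta\}$, the bound of that lemma exceeds $T$, so an agent that
never looks attains it. This settles the case $B<2T$, since
$\sqrt{dT}/B^{1/4}\le\frac12(dT/B+\sqrt B)$.

For $B\ge2T$ we may also run Algorithm~\ref{alg:snap} with
$1/\eta=\sqrt{T+\bar D}+12dT\log_2(4T)/B$. If $\eta\ge1/T$, it makes at most
$T+B/2\le B$ looks in expectation and has regret $O(\ln K/\eta)$. If $\eta<1/T$,
this regret needs no looks. The better of the two algorithms gives the claim.
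\end{proof}

\begin{corollary}
If $\bar D\le T$, then $T+d\sqrt T$ looks suffice for regret
$\widetilde O(\sqrt T)$, and $\Omega(T+d\sqrt T)$ looks are necessary for regret
$O(\sqrt T)$. If moreover $d=B=T$, the minimax regret is
$\widetilde\Theta(T^{3/4})$.
\end{corollary}

\section{One-look FTRL}\label{sec:bandit}
We now measure inaccuracy by $\Lambda$, allow only bandit feedback, and assume
nothing about the window.

The time of a single look is hard to choose. If it is deterministic, the adversary
can falsify exactly the values that are read, at a cost of $\Lambda\le T$. If the
age is uniform in $[m,2m)$, the usual analysis charges $\sqrt{mT}$ for the delay
and $\Lambda/m$ for the errors. The best $m$ gives $(T\Lambda)^{1/3}$, which is
$T^{2/3}$ when $\Lambda=T$.

We therefore read different rounds at very different ages. An early look is given
a large weight, used briefly, and then \emph{discarded}. Only late looks are kept
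permanently. A value of age about $2^j$ is used for about $2^j$ rounds, and the
adversary must maintain an error for a comparable time to affect it.

\paragraph{Random ages}
Fix $0<\eta\le1/8$. Let $J\ge0$ be the largest integer with
$m:=2^{J+1}-1\le1/(8\eta)$. For each \emph{level} $j\in\{0,\dots,J\}$ put
\[
I_j=\{2^j-1,\dots,2^{j+1}-2\},\qquad\pi_j=\tfrac14\,2^{(j-J)/2}.
\]
The sets $I_j$ partition the ages below $m$, and $\sum_j\pi_j<1$. Independently of
everything else, round $\tau$ gets level $j_\tau=j$ with probability $\pi_j$, and
then a uniform age $s_\tau\in I_j$. With the remaining probability it is never
read.

\paragraph{Loss estimates}
Let $p_\tau$ be the distribution from which $a_\tau$ is drawn, and define
\[
\hat\ell^{[j]}_{\tau,a}
=\frac{\I[j_\tau=j]\,\I[a_\tau=a]}{\pi_j\,p_{\tau,a}}\,\ell^{(\tau+s_\tau)}_{\tau,a}.
\]
Let $j(n)=\lfloor\log_2(n+1)\rfloor-1$, the highest level whose ages are all below
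$n$. At round $t$ the agent can compute the \emph{settled} and \emph{provisional}
totals
\[
\widehat F_t=\sum_{\tau\le t-m}\hat\ell^{[J]}_\tau,
\qquad
\widehat W_t=\sum_{t-m<\tau<t}\hat\ell_\tau^{[j(t-\tau)]}.
\]
All losses and estimates with $\tau\le0$ are zero.

\paragraph{Regularization}
Put $\rho=\ln K/\eta$ and $\kappa=\sqrt K/\rho$. With $\Delta_K$ the simplex,
Follow-The-Regularized-Leader (FTRL) with the regularizer of \cite{ZS} uses
\[
p(L)=\argmin_{p\in\Delta_K}\Big(p\cdot L+\sum_a\psi(p_a)\Big),
\qquad\psi(x)=\frac{x\ln x}\eta-\frac{4\sqrt x}\kappa .
\]
The effective learning rate of an action with probability $x$ is
$\theta(x)=1/(x\psi''(x))=(1/\eta+1/(\kappa\sqrt x))^{-1}$.

\begin{algorithm}[ht]
\caption{One-look FTRL}\label{alg:one}
\begin{algorithmic}[1]
\Parameters{$K,T\in\mathbb N$; $0<\eta\le\ln K/(500\sqrt{KT})$.}
\Init{Draw the levels $j_\tau$ and ages $s_\tau$.}
\For{$t=1$ \textbf{to} $T$}
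  \State Set $q_t=p(\widehat F_t)$ and
         $Z_{t,a}=\min\{\widehat W_{t,a},\,1/(2\theta(q_{t,a}))\}$ for all $a$.
  \State Play $a_t\sim p_t=p(\widehat F_t+Z_t)$.
  \State Look at each round $\tau$ with $\tau+s_\tau=t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
Let $\mathcal F_t$ be generated by the actions, levels and ages of rounds
$1,\dots,t$, and be trivial for $t\le0$. For the analysis only, set
$\ell_\tau^{(t)}=\ell_\tau$ for $t>T$. Since the adversary is oblivious,
$\hat\ell_\tau^{[j]}$ is $\mathcal F_\tau$-measurable and
\[
\E[\hat\ell_\tau^{[j]}\mid\mathcal F_{\tau-1}]
=\ell_\tau^{[j]}:=2^{-j}\sum_{s\in I_j}\ell_\tau^{(\tau+s)} .
\]
Let $\Lambda_m\le\Lambda$ be the part of $\Lambda$ that comes from ages below $m$.

\subsubsection{Drift terms}
We compare the provisional total with its mean and with the true loss that it
stands for:
\[
W_t=\sum_{t-m<\tau<t}\ell_\tau^{[j(t-\tau)]},\qquad V_t=\sum_{t-m<\tau<t}\ell_\tau .
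\]
Put $r_t=p(\widehat F_t+W_t)$ and $r^*_t=p(\widehat F_t+V_t)$. Let $\mathbf e$ be
the point mass on a best action. Then
\begin{equation}\label{eq:split}
R(T)=\underbrace{\sum_{t=1}^T\E[(p_t-r_t)\cdot\ell_t]}_{\text{sampling drift}}
+\underbrace{\sum_{t=1}^T\E[(r_t-r_t^*)\cdot\ell_t]}_{\text{observation drift}}
+\underbrace{\sum_{t=1}^T\E[(r^*_t-\mathbf e)\cdot\ell_t]}_{\text{auxiliary regret}} .
\end{equation}

\subsubsection{Bounds}
The sampling drift is the main term. For fixed $K$, the noise in $\widehat W_t$
can move $p_t$ by order $\sqrt\eta$, while we can afford only order $\eta$ per
round. The noise is centered, however, so its effect on the expected loss is of
second order. The probabilities $\pi_j$ are chosen so that the variances of the
levels form a geometric series, which avoids a factor of $\ln T$.

\begin{lemma}\label{lem:noise}
The sampling drift of Algorithm~\ref{alg:one} is at most $900KT/\rho+5$.
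\end{lemma}

\begin{lemma}\label{lem:rest}
Its observation drift is at most $2\eta\Lambda_m$, and its auxiliary regret is at
most $5\rho+30KT/\rho+64\eta\Lambda_m+5$.
\end{lemma}

Since $\rho\ge500\sqrt{KT}$, we have $930KT/\rho+10\le\rho$. Eq.~\eqref{eq:split}
now gives the following.

\begin{theorem}\label{thm:one}
For every $T\ge1$, Algorithm~\ref{alg:one} looks at each round at most once and
satisfies
\[
R(T)\le\frac{6\ln K}\eta+66\,\eta\Lambda_m .
\]
\end{theorem}

\begin{corollary}\label{cor:one}
Given $\bar\Lambda\ge\Lambda$, the choice
$\rho=\max\{500\sqrt{KT},\sqrt{\bar\Lambda\ln K}\}$ gives
$R(T)=O(\sqrt{KT}+\sqrt{\bar\Lambda\ln K})$.
\end{corollary}

\subsection{Batching technique}
For a budget below $T$, form $N=\lfloor T/b\rfloor$ consecutive batches of $b$
rounds, and draw an independent uniform round $u_k$ from each batch $k$. Run
Algorithm~\ref{alg:one} on the $N$-round instance with true losses $\ell_{u_k}$
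and feedback losses $\ell_{u_k}^{(u_i)}$ for $k\le i$. Play its $k$-th action
throughout batch $k$, and play arbitrarily in the leftover rounds.

\begin{lemma}\label{lem:batch}
For $\eta\le\ln K/(500\sqrt{KN})$, the batched algorithm makes at most $N$ looks
and satisfies
\[
R(T)\le b+b\left(\frac{6\ln K}\eta+66\eta\Big(N+\frac\Lambda{b^2}\Big)\right).
\]
\end{lemma}

\begin{theorem}\label{thm:bandit}
For all $B\ge1$ and $\bar\Lambda\ge0$, the minimax regret of bandit agents with
budget $B$, over instances with $\Lambda\le\bar\Lambda$, is
\[
\Theta\left(\min\left\{T,\ T\sqrt{\frac K{\min\{B,T\}}}+\sqrt{\bar\Lambda\ln K}\right\}\right).
\]
The upper bound is attained with at most $B$ looks on every run.
\end{theorem}
\begin{proof}
Take $b=\lceil T/B\rceil$ in Lemma~\ref{lem:batch}. Tune $\eta$ as in
Corollary~\ref{cor:one}, for horizon $N$ and inaccuracy $N+\bar\Lambda/b^2$. The
regret is $O(\sqrt{KTb}+\sqrt{\bar\Lambda\ln K})$, and $b\le2T/\min\{B,T\}$.

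For the lower bound, Lemma~\ref{lem:standard}(a) suffices if $\bar\Lambda<T$,
since then $\bar\Lambda\ln K\le KT$. Otherwise use also
Lemma~\ref{lem:standard}(b) with $w=\min\{T,\lfloor\bar\Lambda/T\rfloor\}$.
\end{proof}

\section{Applications}\label{sec:apps}
Each guarantee below uses at most one look per round. Each follows from
Theorem~\ref{thm:one} by bounding $\Lambda_m$, noting that $66\eta m\le9$, and
tuning as in Corollary~\ref{cor:one}.

\subsection{Silent delays}
Suppose the feedback on round $\tau$ is zero at ages below $d_\tau$ and correct
afterwards. The agent cannot tell a pending value from a true zero. For any
$S\subseteq[T]$ we have $\Lambda_m\le m|S|+\sum_{\tau\notin S}d_\tau$.

\begin{corollary}
Given $Q\ge0$, Algorithm~\ref{alg:one} achieves regret
$O(\sqrt{KT}+\sqrt{Q\ln K}+|S|)$ for every $S$ with $\sum_{\tau\notin S}d_\tau\le Q$.
\end{corollary}
This is the rate of \cite{ZS}. Their agent sees every arrival, and does not need
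to be given $Q$.

\subsection{Optimistic and corrupted feedback}
Suppose round $\tau$ shows a hint $\tilde\ell_\tau$ at ages below $d$, and a
possibly corrupted loss $\ell'_\tau$ afterwards. Put
$\mathcal C=\sum_\tau\|\ell'_\tau-\ell_\tau\|_\infty$, and let
$\mathcal H\ge\sum_\tau\|\tilde\ell_\tau-\ell_\tau\|_\infty$. Then
$\Lambda_m\le d\mathcal H+m\mathcal C$.

\begin{corollary}
Given $d\mathcal H$ but not $\mathcal C$, Algorithm~\ref{alg:one} achieves regret
$O(\sqrt{KT}+\sqrt{d\mathcal H\ln K}+\mathcal C)$.
\end{corollary}

\subsection{Composite feedback}
Suppose each loss arrives in $d$ consecutive signed parts whose partial sums lie
in $[0,1]^K$, and a look returns the current partial sum. Then $\Lambda\le dT$.

\begin{corollary}
One partial sum per round suffices for regret $O(\sqrt{KT}+\sqrt{dT\ln K})$.
\end{corollary}

\section{Discussion}
The measures $D$ and $\Lambda$ give regret bounds of the same form when feedback
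is free, but they demand very different amounts of reading. Take two actions, full
information, an unrestricted window and $T$ looks. The minimax regret is
$\Theta(\sqrt T)$ under the promise $\Lambda\le T$, and
$\widetilde\Theta(T^{3/4})$ under the promise $D=0$. To benefit fully from errors
that cancel, an agent must read polynomially more.

Some questions remain. Theorem~\ref{thm:full} has a logarithmic gap, and its
algorithms meet the budget only in expectation. Our learning rates are tuned to a
given bound on the inaccuracy. A one-look agent never sees two versions of the
same value, so it is unclear whether it can adapt to an unknown $\Lambda$.
Finally, Lemma~\ref{lem:noise} uses obliviousness, and we do not know how many
looks are needed against an adversary that observes them.

\appendix
\section{Deferred proofs from Section~\ref{sec:full}}
Write $\delta_t=\|\Le_t-L_t\|_\infty$, so that $D=\sum_{t\le T}\delta_t$. For
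$\ell\in[0,1]^K$, the $a$-th partial derivative of $\sigma(L)\cdot\ell$ is
$-\eta\sigma_a(\ell_a-\sigma\cdot\ell)$. Hence
\begin{equation}\label{eq:lip}
|(\sigma(L)-\sigma(L'))\cdot\ell|\le\eta\|L-L'\|_\infty .
\end{equation}
We also use the standard Exponential Weights inequality \cite{CL}, which rests on
$e^{-x}\le1-x+x^2$ for $x\ge-1$. If all entries of the vectors $g_i$ are at least
$-1/\eta$, and $Y_i=\sum_{k<i}g_k$, then for every point mass $\mathbf e$,
\begin{equation}\label{eq:ew}
\sum_i(\sigma(Y_i)-\mathbf e)\cdot g_i
\le\frac{\ln K}\eta+\eta\sum_i\sum_a\sigma_a(Y_i)g_{i,a}^2 .
\end{equation}

\subsection{Upper bounds}
\begin{proof}[Proof of Lemma~\ref{lem:snap}]
We first check that the algorithm has the snapshots it uses. Whether round $t$
reaches level $j$ depends only on $\gamma$ and the times $s_i(t)$ for $i>j$. The
grids are nested, so $s_i(s_j(t))=s_i(t)$ for $i\ge j$. Thus if round $t$ reaches
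level $j$ and $s_j(t)\ge1$, round $s_j(t)$ also reached level $j$ and took the
snapshot.

Fix $L$ and $x\ge0$. Action $a$ leads by more than $x$ exactly when it still leads
after $x$ is added to $L_a$. This has probability at least
$e^{-\eta x}\sigma_a(L)$. Summing over $a$ gives
\begin{equation}\label{eq:gap}
\Pr[\gap(L)\le x]\le\eta x .
\end{equation}
Let $A_{t,j}$ be the event that round $t$ reaches level $j$. For $j<J$ it implies
$\gap(\Le_{s_{j+1}(t)})\le6\cdot2^j$. Together with $\eta2^J\ge1$, this gives
\begin{equation}\label{eq:reach}
\Pr[A_{t,j}\mid U]\le6\eta2^j\qquad(0\le j\le J).
\end{equation}
The event $s_j(t)=t$ depends only on $U$ and has probability $2^{-j}$. So round
$t$ takes a snapshot with probability at most $6\eta(J+1)$, which proves the bound
on looks.

By \eqref{eq:ew}, playing $\lead(L_t)$ in each round has regret at most
$\ln K/\eta+\eta T$. It remains to bound $\sum_t\Pr[a_t\ne\lead(L_t)]$. If round
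$t$ stops at level $0$, a disagreement requires $\gap(L_t)\le2\delta_t$. Suppose
it stops at level $j\ge1$, and let $s=s_j(t)$. Passing from $\Le_s$ to $L_t$
changes the difference between two coordinates by at most $2\delta_s+2^j$, so a
disagreement requires $\delta_s>2^j$. By \eqref{eq:gap} and \eqref{eq:reach},
\[
\Pr[a_t\ne\lead(L_t)]\le2\eta\delta_t+\sum_{j=1}^J6\eta2^j\Pr[\delta_{s_j(t)}>2^j].
\]
Since $s_j(t)$ is uniform on $(t-2^j,t]$, we have $\sum_t\Pr[s_j(t)=s]\le1$ for
each $s$. The sum over $t$ is therefore at most
\[
2\eta D+6\eta\sum_{s\le T}\ \sum_{j\ge1:\,2^j<\delta_s}2^j\le14\eta D .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Consider block $i$ and write $W_i$ for its vector $W$. Condition on $s_0$,
$\widehat F_i$ and $\bar W^0$, and let
$c_a=\E[\operatorname{clip}(\eta(\bar W^1_a-\bar W^0_a))]$. Since
$\E[x^M]=e^{2(x-1)}$, a proposal $a$ is accepted with probability
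$e^{-1-c_a}\ge e^{-2}$. So the accepted action has law
$\sigma(\widehat F_i+\bar W^0+c/\eta)$. By Wald's identity, the block uses at most
$1+2e^2\le16$ estimates in expectation. Block $0$ needs no looks, and the expected
number of other blocks is $(T-1)/w$. This proves the bound on looks.

By Hoeffding's inequality, a given coordinate of an estimate is more than
$1/(2\eta)$ from its mean with probability at most $\zeta=1/(KT^2)$. Suppose no
coordinate of $\bar W^0$ is that far, which fails with probability at most
$K\zeta$. Then the clipping in $c_a$ is active with probability at most $\zeta$,
and it changes the value by at most $\eta d\le T$. Hence
$\eta\|\bar W^0+c/\eta-W_i\|_\infty\le T\zeta$. By \eqref{eq:lip}, the expected
loss in each round is within $(K+T)\zeta\le1/T$ of that of
$\sigma(\widehat F_i+W_i)$. This contributes at most $1$ to the regret.

Let $X_i=L_{s_{i+1}}-L_{s_i}\in[0,w]^K$ and
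$Y_i=\widehat F_i+L_{s_i}-L_{s_i-d}$. Feedback of age at least $d$ is exact, so
$\widehat F_i+W_i-Y_i=\Le_{s_i}-L_{s_i}$. Each round starts a block with
probability $1/w$. By \eqref{eq:lip}, replacing $\sigma(\widehat F_i+W_i)$ by
$\sigma(Y_i)$ costs at most $\eta w\,\E\sum_i\delta_{s_i}=\eta D$.

Finally, $Y_0=0$ and $Y_{i+1}-Y_i=X_i+\xi_i$, where
\[
\xi_i=(\widehat F_{i+1}-\widehat F_i)-(L_{s_{i+1}-d}-L_{s_i-d})\in[-w,w]^K
\]
has mean zero given $s_0$ and $Y_i$. For the last block, $\widehat F_{i+1}$ is
drawn only in the analysis. Apply \eqref{eq:ew} with $g_i=X_i+\xi_i$, which is
allowed since $\eta w\le1$, and take expectations. Each $g_{i,a}$ has conditional
second moment at most $2w^2$, and there are at most $T/w+2\le3T/w$ blocks. Thus
$\E\sum_i(\sigma(Y_i)-\mathbf e)\cdot X_i\le\ln K/\eta+6\eta wT$.
\end{proof}

\subsection{Lower bounds}
It suffices to bound the average regret over a random instance drawn before play.
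We use Khintchine's inequality: a sum of $N$ independent uniform signs has
expected absolute value at least $\sqrt{N/2}$.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Put
\[
n=\lfloor d/2\rfloor,\qquad
w=\left\lfloor\min\left\{\frac n{8\sqrt B},\ \frac{Tn^2}{(96B)^2}\right\}\right\rfloor .
\]
The minimum in the lemma is $O(\sqrt{(w+1)T})$. If $w=0$, the claim follows from
Lemma~\ref{lem:standard}(a). We assume $w\ge1$ and prove a lower bound of
$\sqrt{wT}/120$.

\emph{The instance.} After the first $n$ rounds, place
$N=\lfloor(T-n)/w\rfloor\ge T/(4w)$ consecutive blocks of length $w$, with
independent uniform signs $\xi_1,\dots,\xi_N$. In block $i$, action $1$ has loss
$\frac12+\frac{\xi_i}6$ and all other actions have loss $\frac12$. Outside the
blocks, all losses are $\frac13$.

For $t>n$, the number $M_t=3\sum_{\tau=t-n+1}^t\ell_{\tau,1}$ is an integer in
$[n,2n]$. Give each of these $n$ rounds three slots, and mark a uniformly random
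set of $M_t$ of the $3n$ slots, with fresh randomness for each $t$. Let
$\ell^{(t)}_{\tau,1}$ be the fraction of the slots of round $\tau$ that are
marked. All other feedback is exact. Every such instance has window $d$ and $D=0$.

\emph{One block.} Let $C_i$ be the number of looks made in block $i$, and let
$b_i=\E C_i$, so that $\sum_ib_i\le B$. Write $\Pr_\pm$ and $\E_\pm$ for
conditioning on $\xi_i=\pm1$. Then $\E_\pm C_i\le2b_i$.

Form a transcript from the agent's random seed, all signs other than $\xi_i$, and
the results of the looks, including the individual slots behind each result. Stop
it at the end of block $i$, or when the agent requests look number
$\lfloor n/6\rfloor+1$ of that block, whichever comes first. Only the slots
revealed during block $i$ have conditional laws that depend on $\xi_i$.

When a new slot is revealed at a time $t$ in the block, fewer than $n/2$ slots of
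time $t$ have been seen. Under either sign, at least $5n/2$ remain, of which at
least $n/2$ are marked and at least $n/2$ are unmarked. So the conditional
probabilities $x_+,x_-$ of a mark lie in $[\frac16,\frac56]$. Changing $\xi_i$
changes $M_t$ by at most $w$, so $|x_+-x_-|\le2w/(5n)$. The slot contributes
relative entropy at most
\[
\frac{(x_+-x_-)^2}{x_-(1-x_-)}\le\frac43\Big(\frac wn\Big)^2 .
\]
A look reveals at most three new slots. By the chain rule, the relative entropy
between the two laws of the transcript is at most
$4(w/n)^2\,\E_+C_i\le8(w/n)^2b_i$.

For $t$ in block $i$, the transcript determines the event
$\{a_t=1,\ C_i\le n/6\}$. Pinsker's inequality for this event and Markov's
inequality for $C_i$ give
\[
{\Pr}_-[a_t=1]-{\Pr}_+[a_t=1]\le\alpha_i:=\frac{2w}n\sqrt{b_i}+\frac{12b_i}n .
\]

\emph{Summing over blocks.} Relative to action $2$, the agent gains at most
$\frac w{12}\sum_i\alpha_i$ in expectation. The best action gains
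$\frac w{12}\E|\sum_i\xi_i|\ge\frac w{12}\sqrt{N/2}$. The choice of $w$ gives
$w\sqrt B/n\le1/8$ and $N\ge(48B/n)^2$, so by Cauchy--Schwarz,
\[
\sum_i\alpha_i\le\frac{2w}n\sqrt{NB}+\frac{12B}n\le\frac{\sqrt N}2 .
\]
The regret is at least
$\frac{w\sqrt N}{12}\big(\frac1{\sqrt2}-\frac12\big)\ge\sqrt{wT}/120$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:standard}]
(a) Let all feedback be exact. Under $P_0$, all losses are independent fair bits.
Under $P_a$, the mean of action $a$ is lowered by
$\varepsilon=\frac18\min\{1,\nu^{-1/2}\}$, where $\nu=B'$ with full information
and $\nu=B'/K$ for bandits. Let $n_a$ be the expected number, under $P_0$, of
distinct rounds whose $a$-th coordinate is seen. Then $\frac1K\sum_an_a\le\nu$,
and the relative entropy between the laws of the agent's view under $P_0$ and
$P_a$ is at most $4\varepsilon^2n_a$. By Pinsker's and Jensen's inequalities, the
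expected fraction of rounds in which $a$ is played under $P_a$, averaged over $a$,
is at most $1/K+\varepsilon\sqrt{2\nu}\le3/4$. So the regret is at least
$\varepsilon T/4$.

(b) Let $N=\lfloor T/w\rfloor$ and $k=\min\{N,\lfloor\log_2K\rfloor\}$. Form $k$
groups of $\lfloor N/k\rfloor$ blocks of length $w$, and give each block an
independent fair bit. Label the actions by vectors in $\{0,1\}^k$, using every
vector. In a block of group $g$, an action has loss $1$ if its $g$-th label
differs from the block's bit, and loss $0$ otherwise. Leftover rounds have zero
loss and feedback. The feedback on a block is zero until the block ends and exact
afterwards, so the window is $w$ and $\Lambda\le wT$. Every agent has expected
loss $\frac12$ in each round of a block. The best action beats this by at least
$\frac{wk}2\sqrt{\lfloor N/k\rfloor/2}=\Omega(w\sqrt{Nk})$ in expectation, which
is the claim.
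\end{proof}

\section{Deferred proofs from Section~\ref{sec:bandit}}
\subsection{Preliminaries}
Let $h(x)=x\theta(x)=1/\psi''(x)$. For a positive $q\in\Delta_K$ and
$x\in\mathbb R^K$, put
\[
H(q)=\sum_ah(q_a),\qquad\langle x\rangle_q=\frac1{H(q)}\sum_ah(q_a)x_a .
\]
We have $\theta(x)\le\min\{\eta,\kappa\sqrt x\}$ and
$0\le x\theta'(x)\le\theta(x)/2$. It follows that $0\le h'\le\frac32\eta$, and
that $h(cx)\le c^{3/2}h(x)$ for $c\ge1$. Moreover,
\begin{equation}\label{eq:rates}
\sum_a\theta(q_a)\le\kappa\sqrt K=\frac K\rho,
\qquad\frac1{6\rho}\le H(q)\le\eta .
\end{equation}
For the lower bound on $H$, the actions with $q_a\ge1/(2K)$ carry at least half of
the mass, and $1/\theta(1/(2K))=\rho/\ln K+\sqrt2\rho\le3\rho$. We also use
$\ln^2K\le\min\{K,2.2\sqrt K\}$. Inequalities between vectors are coordinatewise.

\begin{lemma}\label{lem:geo}
Let $q=p(L)$.
\begin{enumerate}
\item[(a)] For $x\ge0$, we have
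$q_a-h(q_a)x_a\le p_a(L+x)\le e^{\eta\langle x\rangle_q}q_a$.
\item[(b)] For $\ell\in[0,1]^K$, the function $G(L)=p(L)\cdot\ell$ satisfies
$|\partial_aG(L)|\le h(q_a)$, and
$|x^\top\nabla^2G(L)x|\le\frac32\eta\sum_ah(q_a)x_a^2$ for all $x\in\mathbb R^K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f:\mathbb R\to(0,\infty)$ be the inverse of $\psi'$. Since $f'=h(f)$, the
function $f$ is increasing and convex, and $(\ln f)'\le\eta$. The optimality
conditions give $p_a(L+x)=f(\psi'(q_a)+\mu-x_a)$, where $\mu$ makes the sum equal
to one.

(a) As $x\ge0$, we have $\mu\ge0$. By convexity,
$p_a(L+x)\ge q_a+h(q_a)(\mu-x_a)$. This gives the lower bound, and summing it over
$a$ gives $\mu\le\langle x\rangle_q$. The upper bound follows from
$p_a(L+x)\le e^{\eta\mu}q_a$.

(b) Differentiating in direction $x$ gives
$\dot p_a=-h(p_a)(x_a-\langle x\rangle_p)$. Hence
\[
\dot G=-\sum_ah(p_a)(x_a-\langle x\rangle_p)(\ell_a-\langle\ell\rangle_p),
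\]
and $\partial_aG=-h(p_a)(\ell_a-\langle\ell\rangle_p)$. When we differentiate
again, the derivative of each average multiplies a sum that is zero. So
\[
\ddot G=\sum_ah'(p_a)h(p_a)(x_a-\langle x\rangle_p)^2(\ell_a-\langle\ell\rangle_p).
\]
Now use $h'\le\frac32\eta$ and $|\ell_a-\langle\ell\rangle_p|\le1$, and bound the
weighted variance of $x$ by its second moment.
\end{proof}

By part (a) and the definition of $Z_t$, we always have $p_t\ge q_t/2$. The
entries of $W_t$ and $V_t$ lie in $[0,1/(8\eta)]$, so $r_t,r_t^*\le e^{1/8}q_t$,
and
\begin{equation}\label{eq:hr}
h(r_{t,a}),\ h(r^*_{t,a})\le\tfrac54h(q_{t,a}).
\end{equation}

\subsection{Stability}
Let $\mathcal S_t$ be the event that $q_u\le2q_\tau$ for all
$1\le\tau\le u\le t$ with $u-\tau<m$. These events decrease with $t$, and
$\mathcal S_1$ always holds. Both $\widehat F_t$ and $\mathcal S_t$ are
$\mathcal F_{t-m}$-measurable. On $\mathcal S_t$,
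\begin{equation}\label{eq:stable}
p_\tau\ge q_t/4\qquad\text{for all rounds }\tau\in(t-m,t].
\end{equation}

\begin{lemma}\label{lem:stable}
$\sum_{t=1}^T\Pr[\mathcal S_t^c]\le5$.
\end{lemma}
\begin{proof}
Let $z_t=\I[\mathcal S_t]\langle\hat\ell^{[J]}_{t+1-m}\rangle_{q_t}$. It is
$\mathcal F_{t+1-m}$-measurable, and $\E[z_t\mid\mathcal F_{t-m}]\le1$. By
$\pi_J=\frac14$, \eqref{eq:stable} and \eqref{eq:rates},
\[
0\le z_t\le\frac{16\eta}{H(q_t)}\le\beta:=96\ln K .
\]
Since $e^y\le1+2y$ on $[0,1]$, we get
$\E[e^{z_t/\beta}\mid\mathcal F_{t-m}]\le e^{2/\beta}$.

On $\mathcal S_t$, Lemma~\ref{lem:geo}(a) gives $q_{t+1}\le e^{\eta z_t}q_t$. So
if $\mathcal S_{u-1}$ holds and $\mathcal S_u$ fails, the sum of $z_t$ over the
rounds $t\in(u-m,u)$ exceeds $(\ln2)/\eta$. By Markov's inequality, this has
probability at most
\[
\exp\Big(\frac{2\eta m-\ln2}{\eta\beta}\Big)
\le\exp\Big(-\frac{0.44\rho}{96\ln^2K}\Big)\le e^{-\sqrt T},
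\]
using $\eta m\le\frac18$, $\rho\ge500\sqrt{KT}$ and $\ln^2K\le2.2\sqrt K$. A union
bound over $u$ shows that the sum in the lemma is at most $T^2e^{-\sqrt T}\le5$.
\end{proof}

\subsection{Drift bounds}
\begin{proof}[Proof of Lemma~\ref{lem:noise}]
By Lemma~\ref{lem:stable}, it suffices to show that
$\E[(p_t-r_t)\cdot\ell_t\mid\mathcal F_{t-m}]\le900K/\rho$ on $\mathcal S_t$. We
condition on such a history and drop the index $t$. Write $h_a=h(q_a)$,
$c_a=1/(2\theta(q_a))$ and $G(x)=p(\widehat F_t+x)\cdot\ell_t$. We must bound
$\E[G(Z)-G(W)]$.

\emph{Variance.} The vector $\widehat W-W$ is a sum of martingale differences,
and each estimate in $\widehat W$ has at most one nonzero coordinate. At most
$2^{j+1}$ of these estimates have level $j$, and all have level below $J$. By
\eqref{eq:stable}, for any fixed $v\in\mathbb R^K$,
\begin{equation}\label{eq:var}
\E\big[(v\cdot(\widehat W-W))^2\big]
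\le4\sum_{j<J}\frac{2^{j+1}}{\pi_j}\sum_a\frac{v_a^2}{q_a}
\le\frac{10}\eta\sum_a\frac{v_a^2}{q_a}.
\end{equation}
The last step uses
$\sum_{j<J}2^{j+1}/\pi_j=8\cdot2^{J/2}\sum_{j<J}2^{j/2}\le20\cdot2^J$ and
$2^J\le1/(8\eta)$.

\emph{Linear term.} We have $c_a-W_a\ge3/(8\eta)$. Using $(y-c)_+\le y^2/(4c)$ for
$c>0$, and then \eqref{eq:var},
\[
0\le W_a-\E Z_a=\E(\widehat W_a-c_a)_+
\le\frac{\E(\widehat W_a-W_a)^2}{4(c_a-W_a)}\le\frac7{q_a}.
\]
By Lemma~\ref{lem:geo}(b), \eqref{eq:hr} and \eqref{eq:rates},
\[
\E[\nabla G(W)\cdot(Z-W)]\le\frac54\sum_a\frac{7h_a}{q_a}\le\frac{9K}\rho .
\]

\emph{Remainder.} Let $\mathcal E=G(Z)-G(W)-\nabla G(W)\cdot(Z-W)$, and let $A$ be
the event $\eta\langle\widehat W\rangle_q\le\frac12$. On $A$, each point $x$ of
the segment from $W$ to $Z$ is nonnegative and has
$\eta\langle x\rangle_q\le\frac12$. Lemma~\ref{lem:geo}(a) then gives
$h(p_a(\widehat F_t+x))\le e^{3/4}h_a$. Also
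$|Z_a-W_a|\le|\widehat W_a-W_a|$, since $W_a\le c_a$. By Taylor's theorem,
Lemma~\ref{lem:geo}(b) and \eqref{eq:var},
\[
\E\big[|\mathcal E|\,\I[A]\big]
\le\frac34e^{3/4}\eta\sum_ah_a\E(\widehat W_a-W_a)^2\le\frac{16K}\rho .
\]
In all cases $|\mathcal E|\le1+\frac54\sum_ah_ac_a\le2$. Apply \eqref{eq:var} with
$v_a=h_a/H(q)$. Since $h_a/q_a\le\eta$, the variance of
$\langle\widehat W\rangle_q$ is at most $10/H(q)\le60\rho$. Its mean is at most
$1/(8\eta)$, so by Chebyshev's inequality,
\[
\Pr[A^c]\le\Big(\frac{8\eta}3\Big)^2 60\rho\le\frac{427\ln^2K}\rho\le\frac{427K}\rho .
\]
The three contributions add up to at most $(9+16+854)K/\rho\le900K/\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rest}]
Let $\varepsilon_j=\sum_{\tau=1}^T\|\ell_\tau^{[j]}-\ell_\tau\|_\infty$. The sets
$I_j$ partition the ages below $m$, so
$\sum_{j=0}^J2^j\varepsilon_j\le\Lambda_m$.

\emph{Observation drift.} Each $\ell_\tau^{[j]}$ appears in $W_t$ for at most
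$2^{j+1}$ values of $t$. By Lemma~\ref{lem:geo}(b) and $H\le\eta$,
\[
\sum_t(r_t-r_t^*)\cdot\ell_t\le\eta\sum_t\|W_t-V_t\|_\infty
\le\eta\sum_{j<J}2^{j+1}\varepsilon_j\le2\eta\Lambda_m .
\]

\emph{Auxiliary regret.} With $\mathbf 1$ the all-ones vector, let
\[
g_t=\mathbf 1+\ell_t+\hat\ell^{[J]}_{t+1-m}-\ell_{t+1-m}\ge0 .
\]
Then $\sum_{s<t}g_s=(t-1)\mathbf 1+\widehat F_t+V_t$, so
$r_t^*=p(\sum_{s<t}g_s)$. The regularizer varies by at most
$\ln K/\eta+4\sqrt K/\kappa=5\rho$ over the simplex. The be-the-leader inequality
\cite{KV,CL} therefore gives $\sum_{t\le u}(r^*_{t+1}-\mathbf e)\cdot g_t\le5\rho$
for every $u$, on every run. Take $u$ to be the last round for which
$\mathcal S_u$ holds, and bound $r_t^*-r_{t+1}^*$ by Lemma~\ref{lem:geo}(a). This
gives
\begin{equation}\label{eq:btl}
\sum_t\I[\mathcal S_t](r_t^*-\mathbf e)\cdot g_t
\le5\rho+\sum_t\I[\mathcal S_t]\sum_ah(r^*_{t,a})g_{t,a}^2 .
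\end{equation}
Both $r_t^*$ and $\mathcal S_t$ are $\mathcal F_{t-m}$-measurable. On
$\mathcal S_t$, Eq.~\eqref{eq:stable} and $\pi_J=\frac14$ give
\[
\E[g_{t,a}^2\mid\mathcal F_{t-m}]
\le\E\big[(2+\hat\ell^{[J]}_{t+1-m,a})^2\mid\mathcal F_{t-m}\big]
\le8+\frac{16}{q_{t,a}}\le\frac{24}{q_{t,a}} .
\]
By \eqref{eq:hr} and \eqref{eq:rates}, the right side of \eqref{eq:btl} has
expectation at most $5\rho+30KT/\rho$. On the left side,
\[
\E[g_t\mid\mathcal F_{t-m}]=\mathbf 1+\ell_t+\big(\ell^{[J]}_{t+1-m}-\ell_{t+1-m}\big).
\]
Since $(r_t^*-\mathbf e)\cdot\mathbf 1=0$ and $\|r_t^*-\mathbf e\|_1\le2$,
replacing $g_t$ by $\ell_t$ changes the expectation by at most $2\varepsilon_J$.
The maximality of $J$ gives $2^{-J}\le32\eta$, so
$2\varepsilon_J\le64\eta\Lambda_m$. Removing the indicators costs at most $5$, by
Lemma~\ref{lem:stable}.
\end{proof}

\subsection{Batching bound}
\begin{proof}[Proof of Lemma~\ref{lem:batch}]
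A look at round $k$, made in round $i$ of the small instance, is carried out as a
look at round $u_k$ at time $u_i$. So there are at most $N$ looks. Given
$u_1,\dots,u_N$, the small instance is oblivious. Let $\Lambda'$ be its
inaccuracy. The pairs $k=i$ contribute at most $N$ to $\Lambda'$. For $k<i$, the
pair $(u_k,u_i)$ is uniform over $b^2$ pairs of rounds. Hence
$\E\Lambda'\le N+\Lambda/b^2$.

The action played in batch $k$ is independent of $u_k$. So the expected regret in
that batch, against any fixed action, is $b$ times the expected regret in round
$u_k$. Apply Theorem~\ref{thm:one} given $u_1,\dots,u_N$ and take expectations.
The leftover rounds add less than $b$.
\end{proof}

\end{document}
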